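# A ferromagnet with a kinetic spinodal in the large-cell limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unfrustrated multi-spin ferromagnet on a $D$-dimensional lattice ($D\ge2$) of cells of $N$ spins, with random plaquettes joining neighbouring cells. It has a crystal, and a supercooled liquid whose entropy vanishes at a Kauzmann temperature. We determine rigorously the exponential rate in $N$ of the lifetime of this liquid under Glauber dynamics, at every temperature between the Kauzmann and melting points. The limit $N\to\infty$ is taken on a large fixed torus, and the rate is obtained up to a relative error which vanishes as the number of plaquettes per spin decreases to one. To this accuracy, the liquid relaxes before it crystallizes only while its configurational entropy exceeds the driving force for crystallization. It therefore ends above the entropy crisis, as Kauzmann proposed. On further cooling, crystallization is first locked to structural relaxation and then overtakes it.

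---

The entropy of a supercooled liquid falls so fast on cooling that its extrapolation meets the entropy of the crystal at a positive temperature $T_K$. One response is to postulate an ideal glass transition at $T_K$, as in the theory built on $p$-spin models [1]. Kauzmann's own response was different [2]. He suggested that at some temperature above $T_K$ the liquid starts to crystallize as fast as it relaxes, so that below this *kinetic spinodal* there is no liquid to extrapolate. To test this idea one must compute two activated times, in a model which has both a crystal and a glass.

Franz, Mézard, Ricci-Tersenghi, Weigt and Zecchina found such a model, a three-spin ferromagnet on a random hypergraph [3]. They anticipated that short-range versions would stay glassy for a long time and eventually nucleate the crystal. Since then the two times have mostly been studied separately. Amorphous droplets have been analysed with replicas in Kac models [4], and in chains of large cells [5]. There are rigorous inequalities between glassy lengths and times [6], and rigorous relaxation estimates for the triangular plaquette model, which has no crystal at positive temperature [7]. Classical nucleation theory is a theorem for the two-dimensional Ising model, whose metastable phase is not glassy [8]. The competition between the two times has been explored by simulation and phenomenology [9,10]. The closest idea to ours is that of Stevenson and Wolynes, who argue that crystallization changes character once the critical nucleus is smaller than the cooperative length [11]. We know of no model with an entropy crisis in which this competition has been settled by a proof.

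Here we settle it for a finite-range version of the ferromagnet of [3], in the limit of large cells. The lifetime of the liquid turns out to be a max–min of three explicit barriers.

Let $\Lambda=(\mathbb Z/L\mathbb Z)^D$ with $D\ge2$. Each site of $\Lambda$ is a *cell* carrying $N$ Ising spins. For each nearest-neighbour bond $b$, draw $M=\lfloor\gamma N\rfloor$ *plaquettes*, which are independent uniformly random subsets of the $2N$ spins of its two cells. The Hamiltonian is

$$H=-\sum_b\sum_{a\in b}S_a,\qquad S_a=\prod_{i\in a}S_i. \tag{1}$$

As in [3], all couplings equal $+1$ and only the geometry is random. Each bond is a random linear code in the spin language of [12]. We write $\gamma D=1+\eta$, with $\eta>0$, for the number of plaquettes per spin. Each spin is updated at rate one by the heat-bath rule at temperature $T=1/\beta$. Throughout, $N\to\infty$ with $L$, $\eta$ and $T$ fixed.

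A cell is *crystalline* if all its spins are up, and *amorphous* otherwise. The *crystal* is the all-up configuration. The *liquid* $\mu$ is the Gibbs measure conditioned on the set $\mathcal L$ of configurations with no crystalline cell. Let $h$ be the binary entropy in natural units, and put

$$u=\frac1{1+e^{2\beta}},\qquad I(v)=\gamma\,[\ln2-h(v)],\qquad I=I(u),\qquad K=\gamma\ln(2-2u),$$

$$\Sigma=\ln2-DI,\qquad \Delta=DK-\ln2,\qquad\text{so that}\quad \Sigma+\Delta=2(1+\eta)\beta u. \tag{2}$$

The function $\Sigma$ increases with $T$ and vanishes at a temperature $T_K$. The function $\Delta$ decreases with $T$ and vanishes at a temperature $T_m$. By (2), $T_K<T_m$. We shall see that above $T_K$ the liquid has entropy $\Sigma$ per spin, and that its free energy per spin exceeds that of the crystal by $T\Delta$. Thus $T_K$ is the Kauzmann temperature and $T_m$ is the melting point.

With $c_D=(D-1)^{D-1}(\ln2/D)^D$, the three barriers are:

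- $\Gamma_a=c_D\,\Sigma^{1-D}$, for a droplet of new *amorphous* material;
- $\Gamma_c=c_D\,\Delta^{1-D}$, for a *classical* crystal nucleus, to which the surrounding liquid has adapted;
- $\Gamma_f=2^Dc_D\,(\Sigma+\Delta)^{1-D}$, for a crystal nucleus in a *frozen* matrix, which has twice the surface tension and a larger driving force.

They combine into

$$\Gamma=\max\{\Gamma_c,\ \min\{\Gamma_a,\Gamma_f\}\}. \tag{3}$$

**Theorem 1.** *Given $D\ge2$ and $\varepsilon\in(0,1)$, there is $\eta_0>0$ such that for $0<\eta<\eta_0$ and $T_K<T<T_m$ there are $\varphi>0$ and $L_0$ with the following property. Fix $L\ge L_0$ and $\alpha>0$, draw $\sigma(0)$ from $\mu$, and put $t=e^{\alpha N}$. As $N\to\infty$, the following limits hold in probability over the plaquettes.*

*(i) If $\alpha<(1-\varepsilon)\min\{\Gamma_a,\Gamma_f\}$, then $\sigma(t)=\sigma(0)$ with probability tending to one.*

*(ii) If $\alpha<(1-\varepsilon)\Gamma$, the total variation distance between $\mu$ and the law of $\sigma(t)$ tends to zero. If also $\alpha>(1+\varepsilon)\Gamma_a$, then*

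$$\sup_{|\psi|,|\psi'|\le1}\big|\,\mathrm E\,\psi(\sigma(0))\,\psi'(\sigma(t))-\mu(\psi)\mu(\psi')\,\big|\to0 .$$

*(iii) If $\alpha>(1+\varepsilon)\Gamma$, then $\sigma(t)$ has at least $\varphi L^D$ crystalline cells with probability tending to one.*

The second theorem gives a cruder time by which crystallization is complete, from any initial state.

**Theorem 2.** *There is a constant $C_D$ with the following property. Let $\eta>0$ and $0<T<T_m$, and fix $L$ large enough. If $\alpha>C_D(1+\beta\gamma)^D\Delta^{1-D}$, then the probability that $\sigma(e^{\alpha N})$ is the crystal tends to one as $N\to\infty$, uniformly in $\sigma(0)$ and in probability over the plaquettes.*

To the accuracy of Theorem 1 there are three regimes. Define $T_s\in(T_K,T_m)$ by

$$\Sigma(T_s)=\Delta(T_s). \tag{4}$$

Above $T_s$ the system is an ergodic liquid between the times $e^{N\Gamma_a}$ and $e^{N\Gamma_c}$. This window closes at $T_s$, which is the kinetic spinodal. For $\Sigma<\Delta<(2^{D/(D-1)}-1)\Sigma$ one has $\Gamma=\Gamma_a$, so the crystal appears on the time scale of the first large rearrangement. At still lower temperature $\Gamma=\Gamma_f<\Gamma_a$, and this exponent stays finite at $T_K$.

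We begin the proofs with the *static estimates*. "Whp" means with probability tending to one over the plaquettes. Since $L$ is fixed, statements holding whp for each set of cells or bonds hold for all such sets at once. Constants $c>0$ and $O(1)$ do not depend on $N$, and $C_D$ depends only on $D$.

Identify the state of a cell with a vector in $\mathbb F_2^N$, the crystalline state being $0$. For sets of cells $X$ and $Y$ define

$$w_b=\prod_{a\in b}(1+S_a\tanh\beta),\qquad m_X=2^{-N|X|}\prod_{b\subset X}w_b,\qquad \zeta_Y=2^{-N|Y|}{\sum}'\prod_{b\text{ touching }Y}w_b .$$

The primed sum runs over the fillings of $Y$ by amorphous cells, so $\zeta_Y$ is a function of the configuration outside $Y$. The weight $m=m_\Lambda$ is proportional to $e^{-\beta H}$. A bond between two crystalline cells has $w_b=(2-2u)^M=e^{NK+O(1)}$. For any other fixed state of its two cells, the $S_a$ are independent fair signs and $\mathrm E\,w_b=1$.

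Call $Y$ *$\ell$-thick* if every maximal run of cells of $Y$ along a lattice line is a whole circle or has length at least $\ell$. For $A\subset Y$, let $b_Y(A)$ count the bonds which touch $Y$ but not $Y\setminus A$. Along a line, a maximal run of $r$ cells of $A$ accounts for at most $r$ such bonds. The only exception is a run which is also maximal in $Y$ and is not a circle, and it accounts for $r+1$. Hence

$$b_Y(A)\le D|A|\,(1+1/\ell)\qquad\text{if $Y$ is $\ell$-thick.} \tag{5}$$

The first lemma fills a region against *every* boundary condition. Its condition on subsets is of the kind found in [13], and its proof uses the squaring argument for covering codes [14]. We write $\mathrm{KL}(v\|u)$ for the relative entropy of Bernoulli laws.

**Lemma 1.** *Let $B$ be a set of bonds touching $Y$, and let $0<v<1/2$. Write $b(A)$ for the number of bonds of $B$ not touching $Y\setminus A$. Suppose that $I(v)\,b(A)<|A|\ln2$ for every nonempty $A\subset Y$. Then whp, for every configuration outside $Y$,*

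$$2^{-N|Y|}{\sum}'\prod_{b\in B}w_b\ \ge\ N^{-O(1)}\,e^{-M|B|\,\mathrm{KL}(v\|u)} .$$

*Proof.* For a filling $\pi$ of $Y$, extended by $0$ outside, let $s(\pi)\in\mathbb F_2^{M|B|}$ indicate the violated plaquettes of $B$. This map is linear. Fix an integer $r$, and call $\pi$ *basic* if the first $r+1$ bits of every cell vanish. For $z\in\mathbb F_2^{M|B|}$, let $X(z)$ count the basic $\pi$ for which $s(\pi)+z$ has exactly $\lfloor vM\rfloor$ ones on each bond.

Take $z$ uniform and independent of the plaquettes. Then

$$\mathrm EX=2^{(N-r-1)|Y|}p^{|B|},\qquad p=2^{-M}\binom M{\lfloor vM\rfloor}=e^{-NI(v)+O(\ln N)} .$$

Suppose two fillings agree exactly on the cells of $A$. Their vectors $s(\pi)+z$ are equal on $b(A)$ bonds and independent on the others. Therefore

$$\frac{\mathrm EX^2}{(\mathrm EX)^2}\le\sum_{A\subset Y}2^{-(N-r-1)|A|}\,p^{-b(A)}\le1+e^{-cN}$$

for large $N$, with $c$ independent of $r$. By the inequalities of Chebyshev and Markov, the set $\mathcal Z_0=\{z:X(z)<\mathrm EX/2\}$ has density $\delta_0\le e^{-cN/2}$ whp.

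For $1\le j\le r$, let $y_j$ be the image under $s$ of the filling with only bit $j$ set in every cell. These vectors are uniform, and independent of each other and of $\mathcal Z_0$. Put $\mathcal Z_j=\mathcal Z_{j-1}\cap(\mathcal Z_{j-1}+y_j)$. Its density $\delta_j$ has conditional mean $\delta_{j-1}^2$, so whp $N\delta_j\le(N\delta_{j-1})^2$ for all $j$. For a large enough constant $r$ this gives $\delta_r<2^{-M|B|}$, and $\mathcal Z_r$ is empty. Thus every $z$ can be moved out of $\mathcal Z_0$ by adding a combination of the $y_j$.

Apply this to the vector $z$ produced by the boundary condition when only bit $r+1$ is set in every cell of $Y$. We obtain at least $\mathrm EX/2$ amorphous fillings with $\lfloor vM\rfloor$ violated plaquettes per bond. On each bond they have $p\,w_b=e^{-M\,\mathrm{KL}(v\|u)+O(\ln N)}$, which proves the claim. ∎

Until the proof of Theorem 2 we assume $T>T_K$, so that $DI<\ln2<1$. With $v=u$, Lemma 1 gives the lower bound $N^{-O(1)}$ in two cases:

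- $Y$ is a single cell and $|B|\le D$;
- $Y$ is $\ell$-thick with $\ell\ge1/\Sigma$, and $B$ is arbitrary, by (5).

The second case includes $Y=\Lambda$. Since $\mathrm E\,m(\mathcal L)\le1$, whp

$$N^{-O(1)}\le m(\mathcal L)\le N. \tag{6}$$

The crystal has weight $e^{N\Delta|\Lambda|+O(1)}$, which identifies $\Delta$ as claimed.

Upper bounds come from planting [15]. Given $\sigma^*$, let $\mathrm P_{\sigma^*}$ be the law of the plaquettes tilted by $m(\sigma^*)$. The plaquettes remain independent. On bonds touching an amorphous cell of $\sigma^*$, they have two properties.

**(P1)** Each plaquette is violated by $\sigma^*$ with probability $u$. Hence for $\delta>0$ one has $|\ln w_b(\sigma^*)-NI|\le\delta N$, except with probability $e^{-cN}$.

**(P2)** Given all the values $S_a(\sigma^*)$, the bonds are independent, and $w_b(\sigma)$ has mean one if the restriction of $\sigma$ to $b$ is neither $0$ nor that of $\sigma^*$. This holds because two distinct nonzero binary vectors are linearly independent.

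Suppose a property of $\sigma^*$ fails with $\mathrm P_{\sigma^*}$-probability at most $e^{-cN}$ for each $\sigma^*\in\mathcal L$. The subset of $\mathcal L$ where it fails then has expected $m$-weight at most $e^{-cN}$. By (6), whp this subset is exponentially small for both $m$ and $\mu$. For example, (P1) shows that typical liquid configurations have $\mu(\sigma^*)=e^{-N\Sigma|\Lambda|+o(N)}$, which identifies $\Sigma$.

**Lemma 2.** *Let $Y$ be $\ell$-thick, let $\sigma^*$ be amorphous on $Y$, and let $\delta>0$. Except with $\mathrm P_{\sigma^*}$-probability $e^{-cN}$,*

$$\ln\zeta_Y(\sigma^*)\le N|Y|\,(DI/\ell-\Sigma)_++\delta N .$$

*The constant $c$ depends only on $|Y|,\delta,D,\eta,T$.*

*Proof.* Sort the fillings by the set $A$ on which they agree with $\sigma^*$. On the event in (P1) with tolerance $\delta'$, property (P2) bounds the conditional mean of $\zeta_Y$ by $\sum_A2^{-N|A|}e^{N(I+\delta')b_Y(A)}$. Take $\delta'$ small, and use (5) and Markov's inequality. ∎

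We turn to the *lower bounds on the times*, for $T_K<T<T_m$. The two droplet costs are

$$G(x)=DIx^{D-1}-\Sigma x^D,\qquad F(x)=DKx^{D-1}-\Delta x^D .$$

Each of $G$, $F$ and $G+F$ increases from zero to a maximum and then decreases. The respective maximizers are

$$x_a=(D-1)\frac I\Sigma,\qquad x_c=(D-1)\frac K\Delta,\qquad x_f=(D-1)\frac{I+K}{\Sigma+\Delta},$$

and $x_f$ lies between the other two.

The condition $\Delta>0$ implies $u<\eta/(1+\eta)$, so $\beta>\frac12\ln(1/\eta)$. By (2), as $\eta\to0$ both $\Sigma$ and $\Delta$ tend to zero, and both $I$ and $K$ tend to $\ln2/D$, uniformly in $T$. The three maxima are therefore $\Gamma_a$, $\Gamma_c$ and $\Gamma_f$, up to factors tending to one. This remains true if we round each maximizer down so that its $D$-th power is an integer, as we now do. We take $L$ larger than these three integers.

A set $U$ of cells with $|\partial U|$ boundary bonds touches $D|U|+|\partial U|/2$ bonds and contains $D|U|-|\partial U|/2$. If $|U|<L$, every line meeting $U$ carries at least two boundary bonds. The Loomis–Whitney inequality then gives

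$$|\partial U|\ge2D\,|U|^{(D-1)/D}. \tag{7}$$

We also use the standard bottleneck bound. Suppose the initial law is at most $m/Z$ and gives no mass to a set $\mathcal B$. Since $m$ is reversible and flip rates are at most one, the law $\nu_t$ of $\sigma(t)$ satisfies

$$\nu_t\le m/Z,\qquad \mathrm P(\text{$\mathcal B$ is visited by time }t)\le tN|\Lambda|\,m(\mathcal B)/Z. \tag{8}$$

*Proof of (i).* Put $\sigma^*=\sigma(0)$. For a configuration $\sigma$, let $U$ be the set of cells where it differs from $\sigma^*$, and let $C\subset U$ be its set of crystalline cells. Write $|U|=x^D$ and $|C|=y^D$. By (P1), (P2) and Markov's inequality, for any $\delta>0$ and all but an exponentially small $\mu$-fraction of $\sigma^*$,

$$\sum_{\sigma\text{ with given }U,C}\frac{m(\sigma)}{m(\sigma^*)}\le2^{N(|U|-|C|)}\,e^{NK(D|C|-|\partial C|/2)}\,e^{-NI(D|U|+|\partial U|/2)}\,e^{\delta N}\le e^{-N[G(x)+F(y)-\delta]}. \tag{9}$$

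The last step uses (7), for $|U|<L$.

Consider the valley $x\le x_a$, $y\le x_f$. In it $G(x)\ge G(y)$, so $G(x)+F(y)>0$ unless $U$ is empty. A spin flip changes $|U|$ and $|C|$ by at most one. To leave the valley, the dynamics must therefore visit its rim, where $x=x_a$ or $y=x_f$. There are three cases on the rim.

- If $y=x_f$, then $G(x)+F(y)\ge(G+F)(x_f)$.
- If $x=x_a$ and $F(y)\ge0$, then $G(x)+F(y)\ge G(x_a)$.
- If $x=x_a$ and $F(y)<0$, then $x_c<y\le x_f$, which forces $x_f\le x_a$. Hence $G(x_a)+F(y)\ge(G+F)(x_f)$ again.

Apply (8) with $Z=m(\sigma^*)$, taking $\eta$ and then $\delta$ small. The rim is visited by time $t$ with probability $o(1)$. The other points of the valley, apart from $\sigma^*$, have $\nu_t$-mass $o(1)$. ∎

*Proof of the first half of (ii).* If $\Gamma\ne\Gamma_c$, this follows from (i). Otherwise note that the configurations with a given crystalline set $C$, where $|C|=y^D<L$, have expected weight at most

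$$2^{-N|C|}\,e^{NK(D|C|-|\partial C|/2)}\le e^{-NF(y)} .$$

Apply (8) with $Z=m(\mathcal L)$. The set $\{y=x_c\}$ is visited with probability $o(1)$, and $\{0<y<x_c\}$ has $\nu_t$-mass $o(1)$. So $\nu_t(\mathcal L)\to1$. Since $\nu_t\le\mu$ on $\mathcal L$, the claim follows. ∎

The *upper bounds on the times* require paths which attain these barriers. Write

$$\mathcal E(f)=\tfrac12\sum_{\sigma,i}m(\sigma)\,c_i(\sigma)\,[f(\sigma^i)-f(\sigma)]^2$$

for the Dirichlet form, where $c_i$ is the flip rate of spin $i$ and $\sigma^i$ is the flipped configuration. Let $E_Xf$ be the Gibbs average of $f$ over the cells of $X$, given the other cells. We need the canonical-path bound [16] in the following form.

**Lemma 3.** *Suppose $X$ can be ordered so that at most $\chi$ bonds join any initial segment to the rest of $X$. Then for every $f$,*

$$m\big((f-E_Xf)^2\big)\le2N|X|\,e^{4\beta M(\chi+3D)}\,\mathcal E(f).$$

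*Proof.* Fix the cells outside $X$. Join two fillings $\tau,\tau'$ by flipping their differing spins in order, cell by cell. At a step from $\xi$, let $\bar\xi$ be the complementary hybrid of $\tau$ and $\tau'$. The step and $\bar\xi$ determine the pair. Only the bonds which cross the segment or touch the current cell contribute to $H(\xi)+H(\bar\xi)-H(\tau)-H(\tau')$, so this quantity is at most $4M(\chi+2D)$. Every flip rate is at least $\frac12e^{-4\beta DM}$, and paths have length at most $N|X|$. Apply Cauchy–Schwarz along each path and sum. ∎

A droplet with a sharp wall is too expensive, because each mismatched bond costs of order $\beta N$. We shall use a thick wall which is slightly hotter than the bulk. Its thickness $\lambda$ and its fraction $v$ of violated plaquettes are

$$\lambda=\Big\lceil\frac1{u\beta^3}\Big\rceil,\qquad v=u+\frac1{\beta\lambda}.$$

For small $\eta$, equation (2) gives

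$$\lambda(\Sigma+\Delta)\le8/\beta^2, \tag{10}$$

so the wall is thin compared with all the critical droplets. Also $v\le(1+\beta^2)u$ and $h'(u)=2\beta$, which give $h'(u)-h'(v)\le3\ln\beta\le\beta$. It follows that

$$\ln2-DI(v)\ge(v-u)h'(v)\ge\frac1\lambda,\qquad \mathrm{KL}(v\|u)\le(v-u)[h'(u)-h'(v)]\le\frac{3\ln\beta}{\beta\lambda}.$$

By the first inequality and (5), Lemma 1 applies to every $\lambda$-thick $Y$. By the second, whp and for every boundary condition,

$$\ln\zeta_Y\ge-12N\,\frac{|Y|}\lambda\,\frac{\ln\beta}\beta-O(\ln N). \tag{11}$$

Such a wall thus joins any two configurations at a vanishing cost per unit area.

Let $Q_k=[0,k\lambda)^D$, with the origin at any cell. Given $n$, call $\sigma$ *liquid-like in $Q_n$* if it is amorphous on $Q_n$ and

$$\ln\zeta_{Q_k}(\sigma)\le N\,[G(k\lambda)_++1]\qquad\text{for }1\le k\le n .$$

Let $\mathcal G$ be the set of these configurations. By Lemma 2, there is $c_0>0$ independent of $L$ such that

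$$\mathrm P_{\sigma^*}(\sigma^*\notin\mathcal G)\le e^{-c_0N}\qquad\text{if $\sigma^*$ is amorphous on }Q_n. \tag{12}$$

The next lemma grows a droplet through the cubes $Q_k$. The droplet is amorphous at first, and after about $j$ steps its advancing corner starts to deposit crystal.

**Lemma 4.** *Let $\ell\ge1/(\Sigma+\Delta)$, and let $j,n\ge1$ be integers with $n\lambda\le7\ell\le L/2$. Put*

$$\Phi_k=G(k\lambda)_++F\big((k-1-j)_+\lambda\big),\qquad \omega=C_D\,\ell^{D-1}\,\frac{\ln\beta}\beta .$$

*For small $\eta$, whp there is a random map $\sigma\mapsto\tau$, depending on $\sigma$ only outside $Q_n$, such that for every $f$*

$$\sum_{\sigma\in\mathcal G}m(\sigma)\,\mathrm E\,[f(\sigma)-f(\tau)]^2\le e^{N(\max_{k\le n}\Phi_k+\omega)}\,\mathcal E(f), \tag{13}$$

$$\sum_{\sigma\in\mathcal G}m(\sigma)\,\mathrm E\,f(\tau)^2\le e^{N(\Phi_n+\omega)}\,m(f^2). \tag{14}$$

*Proof.* Let $Q_k^\circ=[\lambda,(k-1)\lambda)^D$. Split $Q_k$ into a crystalline part, an amorphous part and a wall:

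$$C_k=Q_k^\circ\cap[j\lambda,\infty)^D,\qquad P_k=Q_k^\circ\setminus[(j-1)\lambda,\infty)^D,\qquad Y_k=Q_k\setminus(C_k\cup P_k).$$

The sets $C_k$ and $P_k$ increase with $k$, and $C_k$ is a cube of side $(k-1-j)_+\lambda$. The wall is a union of cubes of side $\lambda$, hence $\lambda$-thick. No bond joins two of the sets $C_k$, $P_k$ and $Q_k^c$.

Draw a filling $\rho$ of $P_n$ in lexicographic order. Each cell receives an amorphous state with probability proportional to the product of the $w_b$ joining it to earlier cells of $P_n$. There are at most $D$ such bonds, so Lemma 1 bounds each normalization from below. The earlier neighbours in $P_n$ of a cell of $P_k$ lie in $P_k$. Hence the law of $\rho$ on $P_k$ is at most $N^{O(1)}m_{P_k}$.

Let $\tau_k$ equal $\sigma$ outside $Q_k$, $\rho$ on $P_k$, and $0$ on $C_k$, with $Y_k$ filled from its conditional Gibbs measure. Then $\tau_0=\sigma$, and we set $\tau=\tau_n$. When $\sigma$ is distributed according to $m\mathbf 1_{\mathcal G}$, the weight of $\{\tau_k=\xi\}$ is at most

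$$m_{Q_k^c}(\xi)\,e^{N[G(k\lambda)_++1]}\cdot N^{O(1)}m_{P_k}(\xi)\cdot\frac{m(\xi)}{m_{Q_k^c}(\xi)\,m_{P_k}(\xi)\,m_{C_k}(0)\,\zeta_{Y_k}(\xi)} .$$

The three factors come from the outside, from $\rho$, and from the wall. For a cube $C$ of side $s$ one has $m_C(0)=e^{-NF(s)+O(1)}$.

The set $X_k=Q_k\setminus(C_{k-1}\cup P_{k-1})$ contains $Y_k$. It is covered by $3D$ axis-parallel slabs of $Q_n$, each of thickness at most $2\lambda$. So $|Y_k|\le C_D\lambda\ell^{D-1}$, and (11) gives

$$\text{weight of }\{\tau_k=\xi\}\ \le\ m(\xi)\,\exp N\Big[\Phi_k+2+C_D\,\ell^{D-1}\frac{\ln\beta}\beta\Big]. \tag{15}$$

By (10), $\ell\ge\beta^2/8$, so the constant $2$ can be absorbed in the last term. The case $k=n$ is (14).

The configurations $\tau_{k-1}$ and $\tau_k$ agree outside $X_k$. Hence

$$[f(\tau_{k-1})-f(\tau_k)]^2\le2(f-E_{X_k}f)^2(\tau_{k-1})+2(f-E_{X_k}f)^2(\tau_k).$$

Order $X_k$ by the sum of the coordinates. All bonds leaving an initial segment touch one level set of this sum, and a level set meets each slab in at most $2\lambda(7\ell)^{D-2}$ cells. Lemma 3 therefore applies with $\chi\le C_D\lambda\ell^{D-2}$. By (10), its exponent is at most $C_DN\ell^{D-1}/\beta$. Combining this with (15) and summing over the $n$ steps gives (13). ∎

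*Proof of the second half of (ii).* Let $f(\sigma)$ be the expectation of $(\psi'\mathbf 1_{\mathcal L})(\sigma(t))$ for the dynamics started at $\sigma$. Then $|f|\le1$. The spectral theorem and (6) give $\mathcal E(f)\le m(\mathcal L)/t\le N/t$. By the first half of (ii), it suffices to show that every $f$ with these two properties has $\mu$-variance $o(1)$.

Call a set $U$ *erasable* if, for some $c>0$, whp every such $f$ admits a function $f_U$ of the cells outside $U$ with

$$|f_U|\le1,\qquad m\big(\mathbf 1_{\mathcal L}(f-f_U)^2\big)\le e^{-cN}.$$

Subsets of erasable sets are erasable. By (6), we only have to show that $\Lambda$ is erasable.

Take $\ell=1/\Sigma$, $R=\lceil\ell\rceil$, $n=\lceil6R/\lambda\rceil$ and $j=n+1$ in Lemma 4. No crystal is deposited, and for small $\eta$ the exponent in (13) is at most $(1+\varepsilon/2)\Gamma_aN$. With $f_{Q_n}=\mathrm Ef(\tau)$, inequalities (12) and (13) show that $Q_n$ is erasable. So is every cube of side $6R$.

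Tile $\Lambda$ by a grid of boxes with sides in $[R,2R)$. Unions of boxes are $R$-thick. Let $U$ and $U'$ be erasable unions of boxes such that no bond joins $U\setminus U'$ to $U'\setminus U$. We claim that $V=U\cup U'$ is erasable. In the following sums all cells are amorphous.

The function $f_U-f_{U'}$ does not depend on $U\cap U'$. Summing over this set and using Lemma 1, we get

$$\sum m_{(U\cap U')^c}\,(f_U-f_{U'})^2\le N^{O(1)}e^{-cN}.$$

The weight on the left is $m_{U^c}$ times a factor which involves only the cells of $U\setminus U'$ and $V^c$. By Lemma 1, the sum of this factor over $U\setminus U'$ is at least $N^{-O(1)}$. Let $f_V$ be the average of $f_{U'}$ over $U\setminus U'$ with this factor as weight. It depends only on $V^c$. Since $f_U$ does not depend on $U\setminus U'$, Jensen's inequality gives

$$\sum m_{U^c}\,(f_U-f_V)^2\le N^{O(1)}e^{-cN}.$$

The marginal of $m\mathbf 1_{\mathcal L}$ on $U^c$ is $m_{U^c}\zeta_U$. By Lemma 2, $\zeta_U\le e^{cN/2}$ outside a subset of $\mathcal L$ of exponentially small weight. This proves the claim.

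Now add the boxes to $U$ one at a time. At each step let $U'$ consist of the new box and the boxes of $U$ adjacent to it. This set lies in a cube of side $6R$, so the claim applies. After finitely many steps $U=\Lambda$. ∎

*Proof of (iii).* Lemma 4 offers two routes to the crystal. We use $DK<1$, which holds for small $\eta$.

In the first route, the crystal is deposited by an amorphous droplet which is already well past its barrier. Take

$$\ell=\frac1{\min\{\Sigma,\Delta\}},\qquad j=\Big\lceil\frac1{\Sigma\lambda}\Big\rceil,\qquad n=j+1+\Big\lceil\frac{2\ell}\lambda\Big\rceil .$$

Whenever $C_k$ is nonempty we have $k\lambda>1/\Sigma$, so $G(k\lambda)<0$. Hence $\Phi_k\le\max\{\max G,\max F\}$ for all $k$. The final crystal has side $s\ge2\ell$, and $\Phi_n=F(s)\le-s^{D-1}$.

In the second route, the crystal grows directly. Take $\ell=1/\Delta$, $j=1$ and $n=2+\lceil3\ell/\lambda\rceil$. With $s=(k-2)_+\lambda$ we have

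$$\Phi_k\le\max\{F(s),\,G(s)+F(s)\}+C_D\lambda\ell^{D-2}.$$

At $k=n$ we have $s\ge3\ell$, so $G(n\lambda)_+\le s^{D-1}$ and $F(s)\le-2s^{D-1}$. Again $\Phi_n\le-s^{D-1}$.

Up to a relative error which vanishes with $\eta$, the exponents in (13) for the two routes are at most $N\max\{\Gamma_a,\Gamma_c\}$ and $N\max\{\Gamma_c,\Gamma_f\}$. The smaller of these is $N\Gamma$. In both routes $\Phi_n+\omega\le-1$. Choosing the better one and adding (13) and (14), we obtain for every $f$

$$m(\mathbf 1_{\mathcal G}f^2)\le2e^{(1+\varepsilon/2)\Gamma N}\,\mathcal E(f)+2e^{-N}m(f^2). \tag{16}$$

We apply this to $f=\sqrt{g_r}$, where $g_r=\nu_r/m$ is the density at time $r$. As in the theory of locally stationary distributions [17], the entropy $\nu_r(\ln g_r)$ decreases at rate at least $4\mathcal E(\sqrt{g_r})$, and its total decrease is $O(N)$. So some $r\in[t,t+t/N^2]$ has $\mathcal E(\sqrt{g_r})=O(N^3/t)$. By (16), $\nu_r(\mathcal G)\to0$.

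To pass from $r$ to $t$, note that $z\mapsto\nu_z(\mathcal G)$ is an entire function. It is bounded by $1$ on the positive axis. By reversibility it is bounded by $e^{O(N)}$ for $\mathrm{Re}\,z\ge0$, since all Gibbs probabilities are at least $e^{-O(N)}$. The three-lines theorem in the variable $\ln z$ bounds it there by $e^{O(N|\arg z|)}$. Cauchy's estimate on a disc of radius $t/N$ then bounds its derivative on $[t,r]$ by $O(N/t)$. Hence $\nu_t(\mathcal G)\to0$. With probability tending to one, $\sigma(t)$ is thus not liquid-like in any translate of $Q_n$.

It remains to show that this forces many crystalline cells. Choose $J\ge(L/(2n\lambda+2))^D$ disjoint translates of $Q_n$, no two joined by a bond. Given a crystalline set $C$, at least $J-|C|$ of them avoid it. Under $\mathrm P_{\sigma^*}$, the events (12) for these translates are independent. The configurations with crystalline set $C$ which are nowhere liquid-like therefore have expected weight at most

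$$e^{N\Delta|C|}\,e^{-c_0N(J-|C|)} .$$

This is exponentially small for $|C|\le\varphi L^D$, where

$$\varphi=\frac{c_0}{2(\Delta+c_0)(2n\lambda+2)^D}$$

does not depend on $L$. Since $\nu_t\le N^{O(1)}m$ by (6) and (8), Theorem 1 is proved. ∎

*Proof of Theorem 2.* Put $\kappa=(1+2\beta\gamma)/\Delta$ and $R=\lfloor2D\kappa\rfloor+1$. Since $\Delta\le D\beta\gamma$, we have $R\le C_D\kappa$. Take $L\ge R+3$. Let $Q$ be a cube of side $R$, and fix a boundary condition with $q$ amorphous cells adjacent to $Q$. Divide the weight of each bond touching $Q$ by its maximal value $(2-2u)^M$.

The crystalline filling of $Q$ then has weight at least $e^{-2\beta Mq}$. A set $X\subset Q$ touches at least $D|X|$ bonds, so the fillings with amorphous set $X$ have expected total weight $O(e^{-N\Delta|X|})$. There are $O(2^{Nq})$ such boundary conditions. Whp this total is therefore at most $N2^{Nq}e^{-N\Delta|X|}$ for all of them. Consequently a Gibbs resampling of $Q$ leaves at most $\kappa q$ amorphous cells in $Q$ with probability $1-o(1)$, uniformly in the boundary condition. The same count on all of $\Lambda$ shows that the crystal has Gibbs probability $1-o(1)$.

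Let a configuration have $\mathcal N>0$ amorphous cells. Summed over all positions of $Q$, the number of amorphous cells inside $Q$ is $R^D\mathcal N$, while the sum of $q$ is $2DR^{D-1}\mathcal N$. So some $Q$ contains more than $\kappa q$ amorphous cells, and resampling it decreases $\mathcal N$ with probability $1-o(1)$.

Consider the reversible chain which resamples a uniformly chosen $Q$ at each step. From any start, it is at the crystal after $|\Lambda|$ steps with probability at least $\frac12|\Lambda|^{-|\Lambda|}$. By Doeblin's argument, its spectral gap is bounded below independently of $N$. Its Dirichlet form is the average over $Q$ of $m((f-E_Qf)^2)$.

Ordering $Q$ by the sum of the coordinates gives $\chi\le2DR^{D-1}$ in Lemma 3. The inverse gap of Glauber dynamics is therefore at most $N^{O(1)}\exp(C_D\beta\gamma R^{D-1}N)$. All Gibbs probabilities are at least $e^{-O(N)}$, so the mixing time exceeds this by a factor $O(N)$ at most. ∎

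It is instructive to compare with the *spin glass* obtained by giving each plaquette in (1) an independent random sign. It has no crystal, since a bond between two all-up cells now has mean weight one like any other. Lemmas 1–3 and the crystal-free case of Lemma 4 are unchanged, and the term $F(y)$ disappears from (9). Parts (i) and (ii) thus hold for it with $\Gamma_c=\Gamma_f=\infty$. Its relaxation exponent is $\Gamma_a$, which diverges like $(T-T_K)^{1-D}$, as predicted for Kac models [4]. Above $T_s$ the two models have the same relaxation exponent, in line with the equivalence found in [3]. Close to $T_K$, the ferromagnet is a perfect crystal at a time when the spin glass is still in its initial configuration.

Theorem 1 also bears on the usual theory of crystallization. Classical nucleation theory multiplies the Boltzmann factor of the nucleus by a kinetic prefactor [18]. If that prefactor is the structural relaxation time, the predicted exponent is $\Gamma_a+\Gamma_c$. In this model the two barriers are crossed one after the other, so their maximum replaces their sum. At low temperature the frozen-matrix route avoids $\Gamma_a$ altogether. Crystallization is fastest at $T_s$, and on cooling from $T_s$ to $T_K$ the exponent $\Gamma$ grows by a factor of at most $2^D$. By (2), condition (4) involves only calorimetric data: the liquid ends when $T$ times its excess entropy has fallen to half of its excess energy.

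Several questions remain open. The plaquettes used here involve of order $N$ spins, so the three-spin model itself is not covered. The torus is fixed while $N\to\infty$, and rare regions could change the exponents if $L$ were exponentially large in $N$. The sharp exponent $\Gamma$ governs the crystallization of a positive fraction of the sample, while for complete crystallization we have only the upper bound of Theorem 2. Within these limits, a ferromagnet with a genuine entropy crisis avoids it in the way Kauzmann suggested.
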